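\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{{\mathbb R}}
\begin{document}

{\bf Sharp convergence rates of alternating iterations for index one matrices}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}\\

An alternating iteration solves a linear system by using several splittings of its matrix in turn. Let the matrix be group monotone of order $n$ and rank $r\geq1$, and let $m$ proper G-regular splittings have spectral radii $\rho_1,\dots,\rho_m$. The known comparison theorems bound the spectral radius of the alternating scheme by $\min_i\rho_i$. We show that it is also at most $(\rho_1\cdots\rho_m)^{1/r}$ and at most $(\max_i\rho_i)^{\lceil m/n\rceil}$, and that neither exponent can be increased in general. If the matrix is also symmetric positive semidefinite, the bound $(\rho_1\cdots\rho_m)^{1/2}$ holds in every dimension, even for nonsymmetric splittings. For $m\geq2$ and prescribed $\rho_i\in(0,1)$, the smaller of this bound and $\min_i\rho_i$ is the exact worst case over such matrices. When the splittings are only proper G-weak regular of a common type, we strengthen the known convergence theorem to an explicit and sharp rate.

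\section{Introduction}

A real square matrix is {\it monotone} if it has an entrywise non-negative inverse. Nonsingular $M$-matrices are the best known examples, and the theory of regular splittings was built for this class (see \cite{bp,var}). For a matrix $A$ of index at most one, the group inverse $A^{\#}$ takes the place of the inverse, and $A$ is {\it group monotone} if $A^{\#}\geq0$. We are concerned with the iterative solution of
\begin{equation}\label{sys}
Ax=b
\end{equation}
for such matrices.

A splitting $A=U-V$ is {\it proper} \cite{bp74} if $U$ has the same range and null space as $A$. Wei \cite{wei} proved that the associated scheme $x^{k+1}=U^{\#}Vx^k+U^{\#}b$ converges to $A^{\#}b$ for all $x^0$ exactly when the spectral radius $\rho(U^{\#}V)$ is less than one. If $m$ proper splittings $A=U_i-V_i$ are used in turn, the iteration matrix becomes
\[
H=U_m^{\#}V_m\cdots U_1^{\#}V_1 .
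\]
We write $\rho_i=\rho(U_i^{\#}V_i)$.

Benzi and Szyld \cite{benz} studied two splittings of a monotone matrix. They obtained $\rho(H)<1$ for weak regular splittings, and $\rho(H)\leq\min\{\rho_1,\rho_2\}$ for regular ones. Climent and Perea \cite{cp} extended the nonsingular theory to longer cycles and to splittings of the second type, and Mishra \cite{mis} treated rectangular matrices. Nandi, Sahoo and Mishra \cite{nsm} introduced the three-step scheme for group monotone matrices. Their Theorem 4.1 gives $\rho(H)<1$ for proper G-weak regular splittings. Their Theorem 4.3 gives $\rho(H)\leq\min\{\rho_1,\rho_2,\rho_3\}$ for proper G-regular splittings, under an additional range and null space condition. Shekhar and Sharma \cite[Theorems 3.5 and 3.15]{ss} reached the same two conclusions for splittings of type II, the second under further hypotheses.

The bound $\min_i\rho_i$ says that a whole cycle of $m$ steps is as good as its best single step. It gives no credit for the other $m-1$ steps. In this article we determine how much credit is due. Let $A$ be group monotone of order $n$ and rank $r\geq1$.

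\begin{enumerate}
\item For proper G-weak regular splittings of a common type, we prove $\rho(H)\leq(\sigma_1\cdots\sigma_m)^{1/r}$. Each $\sigma_i<1$ is read off from the entries of $U_i^{\#}$ and $A^{\#}$, and equality can occur for every $m$ and $r$ (Theorem \ref{conv} and Example \ref{jac}).
\item For proper G-regular splittings, we prove
\[
\rho(H)\leq(\rho_1\cdots\rho_m)^{1/r}\qquad\text{and}\qquad \rho(H)\leq(\max_i\rho_i)^{\lceil m/n\rceil}.
\]
The first bound is attained whenever $r$ divides $m$, and the second for all $m$ and $n$ (Theorems \ref{comp} and \ref{sharp}).
\item For proper G-regular splittings of a symmetric positive semidefinite $A$, we prove
\[
\rho(H)\leq\min\Bigl\{\min_i\rho_i,\ \sqrt{\rho_1\cdots\rho_m}\Bigr\}.
\]
Equality can occur for every $m\geq2$ and every choice of $\rho_i\in(0,1)$ (Theorems \ref{comp} and \ref{sharp}).
\end{enumerate}

For example, three proper G-regular splittings of a positive semidefinite group monotone matrix, each with spectral radius $t$, give $\rho(H)\leq t^{3/2}$ instead of $\rho(H)\leq t$. Some restriction on $A$ is unavoidable, since we also show that $\min_i\rho_i$ is the exact worst case over all group monotone matrices. None of our results needs the additional range and null space condition of \cite{nsm,ss}.

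Section 2 fixes the notation and collects standard facts. Section 3 constructs one positive vector that controls all splittings of a matrix at once. The convergence and comparison theorems are in Section 4, and Section 5 gives the examples that attain the bounds. Section 6 concludes.

\section{Preliminaries}

We write $B^t$, $R(B)$ and $N(B)$ for the transpose, range and null space of $B$, and $e_j$ for the $j$th coordinate vector. The submatrix of $B$ with rows in $C$ and columns in $E$ is $B[C,E]$, and $B[C]=B[C,C]$. Inequalities between matrices or vectors are entrywise. We often use $\rho(BC)=\rho(CB)$.

The {\it group inverse} of $A\in\R^{n\times n}$ is the unique $X$ with $AXA=A$, $XAX=X$ and $AX=XA$. It exists if and only if $R(A)\oplus N(A)=\R^n$, and then it has the same range and null space as $A$. Throughout, $A$ is a nonzero matrix with a group inverse, and
\[
W=A^{\#},\qquad P=AW=WA,\qquad r=\operatorname{rank}A.
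\]
Thus $P$ is the projection on $R(A)$ along $N(A)$. Nonsingular matrices are included.

\subsection{Non-negative matrices}

\begin{theorem}[Theorem 2.20, \cite{var}; Theorem 2.1.11, \cite{bp}]\label{pf}
Let $B\geq0$ be square and $\alpha\geq0$.\\
$(i)$ There is a nonzero $x\geq0$ with $Bx=\rho(B)x$.\\
$(ii)$ If $Bx\geq\alpha x$ for a nonzero $x\geq0$, then $\rho(B)\geq\alpha$.\\
$(iii)$ If $Bx\leq\alpha x$ for some $x>0$, then $\rho(B)\leq\alpha$.
\end{theorem}

\subsection{Proper splittings}

If $A=U-V$ is proper, then $U^{\#}$ exists and $UU^{\#}=U^{\#}U=P$. We attach to the splitting the two matrices
\[
T=U^{\#}V=P-U^{\#}A,\qquad S=VU^{\#}=P-AU^{\#}.
\]
For $m$ proper splittings we use subscripts, and set $H=T_m\cdots T_1$ and $\widetilde H=S_m\cdots S_1$. The following facts are known (compare Theorem 3.3 of \cite{ss}).

\begin{lemma}\label{basic}
For proper splittings of $A$ the following hold.\\
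$(a)$ $TW=W-U^{\#}=WS$, $\;AT=SA$, $\;T=PT=TP$ and $S=PS=SP$.\\
$(b)$ $HW=W\widetilde H$ and $\rho(H)=\rho(\widetilde H)=\lim_{k\to\infty}\|H^kW\|^{1/k}$.\\
$(c)$ $A^t=U^t-V^t$ is a proper splitting, and its two matrices $T,S$ are $S^t,T^t$, in this order.
\end{lemma}
\begin{proof}
Part (a) follows from the formulas for $T$ and $S$, and it gives $HW=W\widetilde H$. Hence $H=HWA=W\widetilde HA$, so that $\rho(H)=\rho(\widetilde HP)=\rho(\widetilde H)$. The limit follows from Gelfand's formula and $H^k=(H^kW)A$. For (c), take orthogonal complements of the ranges and null spaces, and use $(U^t)^{\#}=(U^{\#})^t$.
\end{proof}

By (a), $Wb=TWb+U^{\#}b$. So one step with the splitting $A=U-V$ multiplies the error $x-A^{\#}b$ by $T$.

\section{Proper G-regular and Proper G-weak Regular Splittings}

We use the terminology of \cite{nsm,ss}, with one added term.

\begin{definition}
A proper splitting $A=U-V$ with $U^{\#}\geq0$ is {\it proper G-regular} if $V\geq0$. It is {\it proper G-weak regular of type I} if $T\geq0$, and {\it of type II} if $S\geq0$. We call it {\it two-sided} if it is of both types.
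\end{definition}

Every proper G-regular splitting is two-sided. The G-weak regular splittings of \cite{nsm} are those of type I. By Lemma \ref{basic} (c), transposition exchanges the two types. For a group monotone matrix and a splitting of either type, Lemma \ref{basic} (a) gives
\begin{equation}\label{order}
0\leq TW=WS=W-U^{\#}\leq W .
\end{equation}

\begin{definition}
Let $A$ be group monotone. For a proper G-weak regular splitting $A=U-V$ of type I, put
\[
\sigma=\max_j\ \min_{k:\,W_{jk}>0}\Bigl(1-\frac{(U^{\#})_{jk}}{W_{jk}}\Bigr)
=\max_j\ \min_{k:\,W_{jk}>0}\frac{(TW)_{jk}}{W_{jk}},
\]
where $j$ runs over the nonzero rows of $W$. When the splitting is used as one of type II, $\sigma$ is defined with columns in place of rows.
\end{definition}

\begin{lemma}\label{sigma}
We have $0\leq\sigma<1$. If the splitting is two-sided, then $\sigma\leq\rho(T)$.
\end{lemma}
\begin{proof}
By transposition it is enough to treat the definition by rows. The inequality $\sigma\geq0$ follows from (\ref{order}). Since $R(U^{\#})=R(W)$, these two matrices have the same zero rows. So every nonzero row $j$ of $W$ has an index $k$ with $0<(U^{\#})_{jk}\leq W_{jk}$, and $\sigma<1$.

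Now let $S\geq0$, and let $w^t$ be a row of $W$ at which the maximum is attained. The corresponding row of $TW=WS$ is $w^tS$. Hence $S^tw\geq\sigma w$, and Theorem \ref{pf} (ii) gives $\sigma\leq\rho(S)=\rho(T)$.
\end{proof}

The number $\sigma$ records a decrease in only one entry of each row. The next lemma turns this into a contraction, in a norm that does not depend on the splitting. The function $\Phi$ in the proof is the Koszul--Vinberg characteristic function of a convex cone (see Chapter I of \cite{fk}).

\begin{lemma}\label{key}
Let $Z\in\R^{p\times q}$ be a positive matrix of rank $d$. There is a vector $\xi>0$, depending only on $Z$, with the following property. Suppose that $B\in\R^{p\times p}$ and $\sigma\geq0$ satisfy $B\geq0$ and $BZ\leq Z$, and that each row $j$ has an index $k$ with $(BZ)_{jk}\leq\sigma Z_{jk}$. Then
\[
B\xi\leq\sigma^{1/d}\xi .
\]
\end{lemma}
\begin{proof}
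Let $K=\{Zv:v\geq0\}$. This is a closed convex cone with nonempty interior in the $d$-dimensional space $R(Z)$, and its nonzero elements are positive vectors. For a nonzero $y\geq0$ in $\R^p$, compactness gives $c>0$ with $y^tz\geq c\|z\|$ on $K$. Hence
\[
\Phi(y)=\int_K e^{-y^tz}\,dz
\]
is finite and positive, where $dz$ is Lebesgue measure on $R(Z)$. The function $\Phi$ is convex, and $\Phi(sy)=s^{-d}\Phi(y)$ for $s>0$. Define
\[
\xi_j=\Phi(e_j)^{-1/d},\qquad j=1,\dots,p.
\]
Then $\Phi(e_j/\xi_j)=1$ for all $j$. For a nonzero $y\geq0$, the vector $y/(y^t\xi)$ is a convex combination of the vectors $e_j/\xi_j$, with weights $y_j\xi_j/(y^t\xi)$. So $\Phi(y/(y^t\xi))\leq1$, that is,
\begin{equation}\label{jensen}
(y^t\xi)^d\leq 1/\Phi(y).
\end{equation}

Fix $j$, and let $y^t$ be row $j$ of $B$. We must show that $y^t\xi\leq\sigma^{1/d}\xi_j$, and may assume $y\neq0$. Since $BZ\leq Z$, we have $y^tz\leq z_j$ for all $z\in K$. By hypothesis, some column $u$ of $Z$ satisfies $y^tu\leq\sigma u_j$. For $s>0$ we have $K+su\subseteq K$. Put $K_s=K\setminus(K+su)$. Translation invariance of the measure gives
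\[
(1-e^{-sy^tu})\,\Phi(y)=\int_{K_s}e^{-y^tz}\,dz\ \geq\ \int_{K_s}e^{-z_j}\,dz=(1-e^{-su_j})\,\Phi(e_j).
\]
Dividing by $s$ and letting $s\to0$, we get $(y^tu)\Phi(y)\geq u_j\Phi(e_j)$. As $u_j>0$, it follows that $\sigma\Phi(y)\geq\Phi(e_j)=\xi_j^{-d}$. Together with (\ref{jensen}), this yields $(y^t\xi)^d\leq\sigma\xi_j^d$.
\end{proof}

\section{Multi-step Alternating Iterations}

Let $A=U_i-V_i$, $i=1,\dots,m$, be proper splittings. The {\it $m$-step alternating scheme} for (\ref{sys}) is
\begin{equation}\label{alt}
x^{k+i/m}=U_i^{\#}V_i\,x^{k+(i-1)/m}+U_i^{\#}b,\qquad i=1,\dots,m,\quad k=0,1,2,\dots.
\end{equation}
Its errors satisfy $x^{k+1}-A^{\#}b=H(x^k-A^{\#}b)$. The first result strengthens Theorem 4.1 of \cite{nsm} and Theorem 3.5 of \cite{ss} without adding any hypothesis.

\begin{theorem}\label{conv}
Let $A$ be a group monotone matrix of rank $r\geq1$. Let $A=U_i-V_i$, $i=1,\dots,m$, be proper G-weak regular splittings, all of type I or all of type II, and let $\sigma_i$ be defined according to that type. Then
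\[
\rho(H)\leq(\sigma_1\sigma_2\cdots\sigma_m)^{1/r}<1 .
\]
\end{theorem}
\begin{proof}
Assume type I. Let $E_j=\{k:W_{jk}>0\}$. By (\ref{order}),
\[
(T_i)_{jl}W_{lk}\leq(T_iW)_{jk}\leq W_{jk}\qquad\text{for all } i,j,k,l .
\]
So $(T_i)_{jl}>0$ implies $E_l\subseteq E_j$. Put two indices in the same class when their sets $E_j$ are equal, and order the classes so that $|E_j|$ does not decrease. Then all the $T_i$ are block lower triangular for this one partition. Therefore $\rho(H)$ is the largest of the numbers $\rho(T_m[C]\cdots T_1[C])$, where $C$ runs over the classes.

Fix a class $C$, with common set $E$. If $E$ is empty, the rows of $W$ indexed by $C$ vanish. So do those of $T_i=WS_iA$, and the block contributes $0$. Otherwise $Z=W[C,E]$ is a positive matrix of some rank $d\leq r$, and
\[
T_i[C]\,Z\leq(T_iW)[C,E]\leq Z .
\]
By the definition of $\sigma_i$, each row of $T_i[C]Z$ has an entry that is at most $\sigma_i$ times the corresponding entry of $Z$. Lemma \ref{key} provides one vector $\xi>0$ such that
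\[
T_i[C]\,\xi\leq\sigma_i^{1/d}\xi\leq\sigma_i^{1/r}\xi\qquad(i=1,\dots,m).
\]
Hence $T_m[C]\cdots T_1[C]\,\xi\leq(\sigma_1\cdots\sigma_m)^{1/r}\xi$. Theorem \ref{pf} (iii) and Lemma \ref{sigma} finish this case.

For type II, note that $\rho(H)=\rho(\widetilde H^t)$ and $\widetilde H^t=S_1^t\cdots S_m^t$. This is the iteration matrix of the type I splittings $A^t=U_i^t-V_i^t$ taken in reverse order, so the first case applies.
\end{proof}

The case $m=1$ recovers the known fact that each $\rho_i<1$. The bound is attained for all $m$ and $r$.

\begin{example}\label{jac}
Let $\Pi$ be the permutation matrix of an $r$-cycle, $0<a<1$ and $A=I-a\Pi$. Then $W=(1-a^r)^{-1}\sum_{k=0}^{r-1}a^k\Pi^k>0$. Take $U_i=I$ for all $i$. Then $\sigma_i=a^r$ and $\rho(H)=a^m=(\sigma_1\cdots\sigma_m)^{1/r}$.
\end{example}

We turn to bounds in terms of the $\rho_i$. For a nonempty $J\subseteq\{1,\dots,m\}$, let $H_J$ and $\widetilde H_J$ be obtained from $H$ and $\widetilde H$ by keeping only the factors with index in $J$. The next lemma is a form of the comparison principle of \cite{benz,nsm,ss}. Its proof does not pass through the induced splitting, and so needs no extra condition on ranges or null spaces.

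\begin{lemma}\label{delete}
Let $A$ be group monotone, and let the $m$ splittings be proper G-weak regular, all of type I or all of type II. If $J$ is nonempty and the splittings with index in $J$ are two-sided, then $\rho(H)\leq\rho(H_J)$.
\end{lemma}
\begin{proof}
By transposition, as above, we may assume type I. Put $M_i=S_i$ for $i\in J$, and $M_i=I$ otherwise. Then $T_i\geq0$, $M_i\geq0$, and $T_iW\leq WM_i$ by (\ref{order}). If $T_{i-1}\cdots T_1W\leq WM_{i-1}\cdots M_1$, then
\[
T_i\cdots T_1W\leq T_iWM_{i-1}\cdots M_1\leq WM_i\cdots M_1 .
\]
Continuing this induction through $k$ cycles gives $0\leq H^kW\leq W\widetilde H_J^{\,k}=H_J^kW$. Now apply Lemma \ref{basic} (b).
\end{proof}

The following is our main comparison theorem. If all the splittings are proper G-regular, one may take $J=\{1,\dots,m\}$. Part (a) is the known type of bound and is included for reference.

\begin{theorem}\label{comp}
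Let $A\in\R^{n\times n}$ be a group monotone matrix of rank $r\geq1$. Let $A=U_i-V_i$, $i=1,\dots,m$, be proper G-weak regular splittings, all of type I or all of type II. Let $J$ be a nonempty set of indices whose splittings are two-sided. Then\\
$(a)$ $\rho(H)\leq\min_{i\in J}\rho_i$;\\
$(b)$ $\rho(H)\leq\prod_{i\in J}\rho_i^{1/r}$;\\
$(c)$ $\rho(H)$ is at most the product of the $\lceil |J|/n\rceil$ largest of the numbers $\rho_i$, $i\in J$;\\
$(d)$ if $A$ is symmetric positive semidefinite, then $\rho(H)\leq\prod_{i\in J}\rho_i^{1/2}$.
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{delete} for sets with one element. By the same lemma, we may assume in the other parts that $J=\{1,\dots,m\}$. Part (b) then follows from Theorem \ref{conv} and Lemma \ref{sigma}.

(c) We may assume $\lambda=\rho(H)>0$. Since $\widetilde H\geq0$, there is a nonzero $z_0\geq0$ with $\widetilde Hz_0=\lambda z_0$. It lies in $R(A)$, so $Wz_0\neq0$. Put $z_i=S_iz_{i-1}\geq0$ and $u_i=Wz_i\geq0$. By Lemma \ref{basic} (a),
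\[
u_i=T_iu_{i-1},\qquad u_{i-1}-u_i=U_i^{\#}z_{i-1}\geq0 .
\]
Thus $u_0\geq u_1\geq\dots\geq u_m=\lambda u_0$, and all the $u_i$ have the same nonempty support $F$. For $j\in F$ let $\alpha_{ij}=(u_i)_j/(u_{i-1})_j\in(0,1]$. Then
\[
\alpha_{1j}\alpha_{2j}\cdots\alpha_{mj}=\lambda\qquad\text{for every } j\in F .
\]
For each $i$ choose $j(i)\in F$ minimizing $\alpha_{ij}$. Then $T_iu_{i-1}\geq\alpha_{i,j(i)}u_{i-1}$, so $\alpha_{i,j(i)}\leq\rho_i$ by Theorem \ref{pf} (ii). Some $j\in F$ equals $j(i)$ for at least $\lceil m/n\rceil$ values of $i$. For this $j$ we get $\lambda\leq\prod_{i:\,j(i)=j}\rho_i$. Since every $\rho_i<1$, part (c) follows.

(d) Now $W$ is symmetric positive semidefinite too, and $A^{1/2}W^{1/2}=W^{1/2}A^{1/2}=P$. By Lemma \ref{basic} (c), $A=U_i^t-V_i^t$ is a two-sided splitting of $A$ itself, with iteration matrix $S_i^t$. Part (a), applied to the two splittings $A=U_i-V_i=U_i^t-V_i^t$, gives $\rho(S_i^tT_i)\leq\rho_i$.

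Put $G_i=A^{1/2}T_iW^{1/2}$. Transposing $AT_i=S_iA$ gives $T_i^tA=AS_i^t$. Hence
\[
G_i^tG_i=W^{1/2}T_i^tAT_iW^{1/2}=A^{1/2}S_i^tT_iW^{1/2},
\]
and therefore
\begin{equation}\label{energy}
\|G_i\|_2^2=\rho(S_i^tT_iP)=\rho(S_i^tT_i)\leq\rho_i .
\end{equation}
Finally $G_m\cdots G_1=A^{1/2}HW^{1/2}$, so
\[
\rho(H)=\rho(G_m\cdots G_1)\leq\prod_{i=1}^m\|G_i\|_2\leq\prod_{i=1}^m\rho_i^{1/2}.\qedhere
\]
\end{proof}

\begin{rem}
In the positive definite case, the equalities in (\ref{energy}) are the classical relation between the energy norm of an iteration and the spectral radius of its symmetrization (see \cite{hack}). The inequality in (\ref{energy}) is the comparison of Benzi and Szyld \cite{benz}, in the form of part (a). Part (d) rests on combining these two facts.
\end{rem}

For the three-step scheme of \cite{nsm}, the theorem reads as follows.

\begin{cor}\label{three}
Let $A=K-L=U-V=X-Y$ be three proper G-regular splittings of a symmetric positive semidefinite group monotone matrix. Let $\alpha\leq\beta\leq\gamma$ be the numbers $\rho(K^{\#}L)$, $\rho(U^{\#}V)$, $\rho(X^{\#}Y)$ in increasing order. Then
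\[
\rho(X^{\#}YU^{\#}VK^{\#}L)\leq\min\{\alpha,\sqrt{\alpha\beta\gamma}\}.
\]
This is strictly less than $\alpha$ whenever $\beta\gamma<\alpha$.
\end{cor}

The norms used above depend only on $A$. Hence the splittings need not be repeated cyclically, and there may be infinitely many of them.

\begin{cor}\label{nonst}
Let $A=U_k-V_k$, $k=1,2,\dots$, be two-sided splittings of a group monotone matrix of rank $r\geq1$. Let $x^k=U_k^{\#}V_kx^{k-1}+U_k^{\#}b$ and $\varepsilon^k=x^k-A^{\#}b$.\\
$(a)$ If $A^{\#}>0$, there is a norm, depending only on $A$, in which $\|\varepsilon^k\|\leq(\rho_1\cdots\rho_k)^{1/r}\|\varepsilon^0\|$.\\
$(b)$ If $A$ is symmetric positive semidefinite, then $\|A^{1/2}\varepsilon^k\|_2\leq(\rho_1\cdots\rho_k)^{1/2}\|A^{1/2}\varepsilon^0\|_2$.\\
In either case $x^k\to A^{\#}b$ if $\sum_k(1-\rho_k)=\infty$.
\end{cor}
\begin{proof}
For (a), take $\xi$ from Lemma \ref{key} with $Z=W$. Then $T_k\xi\leq\rho_k^{1/r}\xi$ by Lemma \ref{sigma}, so the norm $\|v\|=\max_j|v_j|/\xi_j$ works. For (b), use (\ref{energy}) and $A^{1/2}T_k=G_kA^{1/2}$. Divergence of the series gives $\rho_1\cdots\rho_k\to0$. This implies convergence in case (b) as well, because $\varepsilon^k\in R(A)$ for $k\geq1$ and $A^{1/2}$ is injective on $R(A)$.
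\end{proof}

The hypotheses on the types cannot be omitted, even for positive definite matrices.

\begin{example}
For $0<a<1$, let
\[
A^{-1}=\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad
U_1^{-1}=\begin{bmatrix}1-a^2&0\\a&1\end{bmatrix},\qquad
U_2^{-1}=\begin{bmatrix}1&a\\0&1-a^2\end{bmatrix}.
\]
Then $T_1=ae_1e_2^t$ and $T_2=ae_2e_1^t$, so both splittings are of type I. Here $\rho_1=\rho_2=0$ but $\rho(H)=a^2$. Thus Theorem \ref{comp} fails without two-sidedness. Theorem \ref{conv} still applies and is exact, as $\sigma_1=\sigma_2=a^2$.

If $U_2$ is replaced by $U_1^t$, the second splitting is of type II and $H=A^{-1}T_1^tAT_1$. Then $\rho(H)=a^2/(1-a^2)$, which exceeds $1$ for $a^2>1/2$. So the two types cannot be mixed in Theorem \ref{conv}.
\end{example}

\section{Extremal Examples}

We now show that the bounds of Theorem \ref{comp} are attained by regular splittings. The examples are inverses of path product matrices in the sense of Johnson and Smith \cite{js}, with each $V_i$ having a single nonzero entry.

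\begin{lemma}\label{build}
Let $W=(w_{kl})$ be a nonsingular positive matrix with unit diagonal such that
\begin{equation}\label{path}
w_{kp}w_{pl}\leq w_{kl}\qquad\text{for all }k,p,l .
\end{equation}
Let $p_0,p_1,\dots,p_m$ be indices with $p_0=p_m$. Suppose that $0<\gamma_i\leq w_{p_ip_{i-1}}$ and $\gamma_iw_{p_{i-1}p_i}<1$ for $i=1,\dots,m$. Then $A=W^{-1}$ has $m$ regular splittings with
\[
\rho_i=\gamma_iw_{p_{i-1}p_i}\qquad\text{and}\qquad\rho(H)=\gamma_1\gamma_2\cdots\gamma_m .
\]
\end{lemma}
\begin{proof}
Write $p=p_i$, $q=p_{i-1}$ and $\gamma=\gamma_i$. Put
\[
V_i=\frac{\gamma}{1-\gamma w_{qp}}\,e_pe_q^t\geq0,\qquad U_i=A+V_i .
\]
The Sherman--Morrison formula gives $U_i^{-1}=W-\gamma We_pe_q^tW$. By (\ref{path}),
\[
(U_i^{-1})_{kl}=w_{kl}-\gamma w_{kp}w_{ql}\geq w_{kl}-w_{kp}w_{pq}w_{ql}\geq0,
\]
so the splitting is regular. Its iteration matrix is $T_i=I-U_i^{-1}A=\gamma We_pe_q^t$, whose spectral radius is $\gamma w_{qp}$. Since $W$ has unit diagonal, $H=\gamma_1\cdots\gamma_m\,We_{p_m}e_{p_0}^t$. As $p_0=p_m$, its spectral radius is $\gamma_1\cdots\gamma_m$.
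\end{proof}

\begin{theorem}\label{sharp}
In each of the following cases there are a monotone matrix $A$ and $m$ regular splittings of $A$ with the stated properties.\\
$(a)$ Given $m\geq2$ and $t_1,\dots,t_m\in(0,1)$: $A$ has order $m$, $\rho_i=t_i$ for all $i$, and $\rho(H)=\min_it_i$.\\
$(b)$ Given $m,n\geq1$ and $t\in(0,1)$: $A$ has order $n$, $\rho_i=t$ for all $i$, and $\rho(H)=t^{\lceil m/n\rceil}$.\\
$(c)$ Given $m\geq2$ and $t_1,\dots,t_m\in(0,1)$: $A$ is symmetric positive definite of order $m$, $\rho_i=t_i$ for all $i$, and
\[
\rho(H)=\min\Bigl\{\min_it_i,\ \sqrt{t_1\cdots t_m}\Bigr\}.
\]
\end{theorem}
\begin{proof}
For $s_2,\dots,s_n\in(0,1)$, define an $n\times n$ matrix $W$ by
\begin{equation}\label{family}
w_{kl}=1\quad(k\geq l),\qquad w_{kl}=\min_{k<i\leq l}s_i\quad(k<l).
\end{equation}
If $k<i\leq l$, then $k<i\leq p$ or $p<i\leq l$. Hence $w_{kl}\geq\min\{w_{kp},w_{pl}\}$ for all $k,p,l$, and (\ref{path}) holds. Subtracting from each row after the first the original row above it leaves an upper triangular matrix with diagonal $1,1-s_2,\dots,1-s_n$. So $W$ is nonsingular.

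(a) A cyclic shift of the splittings does not change $\rho(H)$, so we may assume that $t_1$ is the smallest $t_i$. Use (\ref{family}) with $n=m$ and $s_i=t_i$. Take $p_i=i$ for $i\geq1$ and $p_0=m$. Let $\gamma_1=t_1$, which is at most $w_{1m}$, and let $\gamma_i=1=w_{i,i-1}$ for $i\geq2$. Lemma \ref{build} gives $\rho_i=t_i$ and $\rho(H)=t_1$.

(b) Use (\ref{family}) with all $s_i=t$. For $1\leq i\leq m$ choose $p_i\in\{1,\dots,n\}$ congruent to $i$ modulo $n$, and put $p_0=p_m$. If $p_i=1$, let $\gamma_i=t$. Then $\gamma_i\leq w_{p_ip_{i-1}}$ and $w_{p_{i-1}p_i}=1$. If $p_i\neq1$, then $p_i=p_{i-1}+1$, and we let $\gamma_i=1$. Then $\gamma_i=w_{p_ip_{i-1}}$ and $w_{p_{i-1}p_i}=t$. So every $\rho_i=t$. The case $p_i=1$ occurs $\lceil m/n\rceil$ times, which gives the value of $\rho(H)$.

(c) Put $\ell_i=-\frac12\log t_i>0$. At most one index $s$ satisfies $\ell_s>\sum_{k\neq s}\ell_k$. If there is such an index, let $a_s=\sum_{k\neq s}\ell_k$. For all other indices let $a_i=\ell_i$. With $L=\sum_ia_i$, we have $0<a_i\leq\ell_i$ and $a_i\leq L/2$ for every $i$.

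On the circle $\R/L\mathbb Z$, with its arc length distance $\delta$, take the $m$ distinct points $\theta_i=a_1+\dots+a_i$, and put $\theta_0=\theta_m$. Then $\delta(\theta_{i-1},\theta_i)=a_i$. Define
\[
w_{kl}=e^{-\delta(\theta_k,\theta_l)},\qquad 1\leq k,l\leq m .
\]
This matrix is positive and symmetric with unit diagonal, and (\ref{path}) is the triangle inequality.

It is also positive definite, by the following standard argument. With $\omega_\nu=2\pi\nu/L$ for $\nu\in\mathbb Z$, the Fourier coefficients of $e^{-\delta(\theta,0)}$ are
\[
c_\nu=\frac2L\int_0^{L/2}e^{-\theta}\cos(\omega_\nu\theta)\,d\theta
=\frac{2\bigl(1-(-1)^\nu e^{-L/2}\bigr)}{L(1+\omega_\nu^2)}>0 .
\]
They are summable, so for $v\in\R^m$
\[
v^tWv=\sum_{\nu\in\mathbb Z}c_\nu\Bigl|\sum_{k=1}^mv_ke^{\mathrm i\omega_\nu\theta_k}\Bigr|^2 .
\]
If this vanishes, the terms with $\nu=0,\dots,m-1$ give a nonsingular Vandermonde system for $v$, and $v=0$.

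Apply Lemma \ref{build} with $p_i=i$ for $i\geq1$, $p_0=m$, and $\gamma_i=e^{a_i-2\ell_i}\leq e^{-a_i}$. It gives $\rho_i=e^{-2\ell_i}=t_i$ and $\rho(H)=\exp(L-2\sum_i\ell_i)$. If there is no exceptional index $s$, this equals $\sqrt{t_1\cdots t_m}$. Otherwise it equals $t_s=\min_it_i$. By Theorem \ref{comp} (a) and (d), $\rho(H)$ is at most both of these numbers, so it equals the smaller one.
\end{proof}

\begin{rem}
The examples have singular versions of every larger order. Let $Q\geq0$ be a rectangular matrix with orthonormal columns. The map $B\mapsto QBQ^t$ preserves products, non-negativity, rank, spectral radius and positive semidefiniteness. For nonsingular $B$ we have $(QBQ^t)^{\#}=QB^{-1}Q^t$. So the map sends regular splittings of a monotone matrix to proper G-regular splittings of a group monotone matrix, with the same $\rho_i$ and $\rho(H)$. In particular, Theorem \ref{sharp} (b) with $n=r$ shows that Theorem \ref{comp} (b) is attained, for every order at least $r$, whenever $r$ divides $m$.
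\end{rem}

We end with a three-step example that can be checked by hand.

\begin{example}
Let
\[
A=\begin{bmatrix}9&-3&-3\\-3&9&-3\\-3&-3&9\end{bmatrix},\qquad
A^{-1}=\frac1{12}\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.
\]
Take $V_1=4e_1e_3^t$, $V_2=4e_2e_1^t$, $V_3=4e_3e_2^t$ and $U_i=A+V_i$. These are regular splittings of a positive definite $M$-matrix, with
\[
T_1=\frac14\begin{bmatrix}0&0&2\\0&0&1\\0&0&1\end{bmatrix},\quad
T_2=\frac14\begin{bmatrix}1&0&0\\2&0&0\\1&0&0\end{bmatrix},\quad
T_3=\frac14\begin{bmatrix}0&1&0\\0&1&0\\0&2&0\end{bmatrix},\quad
H=\frac1{16}\begin{bmatrix}0&0&1\\0&0&1\\0&0&2\end{bmatrix}.
\]
Each $\rho_i$ equals $1/4$, which is the bound given by \cite{nsm}. Corollary \ref{three} gives $1/8$, and indeed $\rho(H)=1/8$.
\end{example}

\section{Conclusion}

For proper G-weak regular splittings of a common type, the convergence of the alternating scheme for a group monotone matrix now comes with a sharp explicit rate. For $m\geq2$ proper G-regular splittings with prescribed spectral radii in $(0,1)$, the largest possible value of $\rho(H)$ has been found in three settings:
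\begin{center}
\begin{tabular}{ll}
\hline
Class of group monotone matrices & Largest value of $\rho(H)$\\
\hline
all & $\min_i\rho_i$\\
symmetric positive semidefinite & $\min\{\min_i\rho_i,\sqrt{\rho_1\cdots\rho_m}\}$\\
order $n$, with all $\rho_i=t$ & $t^{\lceil m/n\rceil}$\\
\hline
\end{tabular}
\end{center}

The bounds in terms of rank and order can improve on $\min_i\rho_i$ only when $m$ exceeds the rank or the order, respectively. The bound for semidefinite matrices has no such limitation. Two questions are left open. For singular matrices of rank $r$ with all $\rho_i=t$, the worst case lies between $t^{\lceil m/r\rceil}$ and $t^{m/r}$, and we have not determined it when $r$ does not divide $m$. We have also not determined the worst case for a fixed order $n<m$ and unequal $\rho_i$.

\end{document}
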